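\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{Layered Regression and Nearest Neighbor Decoding Achieve the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Gaussian codebook of power $P$ and nearest neighbor decoding of a processed channel output, the largest achievable rate is known to be $\frac12\log(P/\mmse)$. Output dependent codeword scaling raises this rate, but stays below the mutual information $I$ unless the posterior of the input is Gaussian. This paper closes the gap. When the input is a sum of $K$ Gaussian codewords, the largest rate $I_K$ attainable with subexponentially many nearest neighbor searches is determined exactly. It is achieved by $K$ searches, each preceded by a conditional expectation. The rate $I_1$ is the known formula, and $I_K\to I$ for every memoryless channel. Over all post-processings of a Gaussian channel of large capacity $C$, the number of layers needed for a gap $\epsilon$ is $(1+o(1))C^2/(4\epsilon)$. The limit of $K(I-I_K)$ is found for individual channels. Without layering, rates between $I_1$ and $I$ need exponentially many searches, and the exact exponent is a conditional rate-distortion function. A data-driven version of the scheme controls the over-estimation probability at every sample size and learns a rate that converges to $I$.
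\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver built from a regression function and a Euclidean nearest neighbor search has two attractions. The regression function can be learnt from input-output samples, and the search does not depend on the channel. Zhang, Wang, Shen, and Liang \cite{zwsl} found the limit of such a receiver under an independent and identically distributed (i.i.d.) Gaussian codebook of power $P$. The best output processing is the conditional expectation, and the resulting generalized mutual information (GMI) is
\begin{equation}\label{eqn:I1}
I_1=\frac12\log\frac{P}{\mmse},\qquad \mmse=\E\left[(X-\E[X|Y])^2\right].
\end{equation}
On nonlinear channels, this rate can be far below the mutual information $I=I(X;Y)$ of the same input $X\sim\mathcal N(0,P)$. This leads to the question: ``How many regressions and nearest neighbor searches does it take to reach the mutual information?''

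We answer it by treating the search as a resource to be counted. The encoder may send a sum of $K$ Gaussian codewords, which leaves the law of the channel input unchanged. The decoder may process the output block in any way, but it reaches the $K$ codebooks only through nearest neighbor searches. The model of \cite{zwsl} is the case of one codebook, one search, and symbol-by-symbol processing.

Section \ref{sec:known} treats a known channel. Our main result, Propositions \ref{prop:layered} and \ref{prop:limit}, is that the largest rate attainable with subexponentially many searches is exactly
\begin{equation}\label{eqn:IK}
I_K=\sup_{P_1+\cdots+P_K=P}\ \sum_{k=1}^K\frac12\log\frac{P_k}{\mmse(X_k|Y,X_1,\ldots,X_{k-1})},
\end{equation}
that $K$ searches suffice, and that $I_K\to I$ for every memoryless channel. Here the $X_k\sim\mathcal N(0,P_k)$ are independent with sum $X$, and $\mmse(\cdot|\cdot)$ is the minimum mean squared error (MMSE). Propositions \ref{prop:worst} and \ref{prop:constant} show that the gap decays as $1/K$ for broad classes of channels, with sharp constants. Proposition \ref{prop:single} shows why layering is needed. It gives the exact tradeoff between rate and number of searches for a single codebook, and any rate above (\ref{eqn:I1}) costs exponentially many.

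Section \ref{sec:learning} gives a learning algorithm for an unknown channel. Section \ref{sec:extensions} extends the scheme to Shannon capacity and states what our converses leave open, and Section \ref{sec:conclusion} concludes. The appendix works out three channels. On one of them, two layers already gain an unbounded amount over both (\ref{eqn:I1}) and its best known improvement.

Logarithms are natural, and rates are in nats per channel use unless bits are specified.

The strongest improvement of (\ref{eqn:I1}) known to us is the generalized nearest neighbor rule of Wang and Zhang \cite{wz}, extended in \cite{pz,llpwz} and reviewed in Section \ref{subsec:model}. The work closest to ours in method is that of Pastore, Koch, and Fonollosa \cite{pkf}. They split a Gaussian input into many layers, in the manner of \cite{ru}, to sharpen a lower bound for fading channels with imperfect state information. They estimate each layer linearly, and their limit is a lower bound on $I$. Other constructions are known to approach $I$. These include binary multilevel codes with likelihood based multistage decoding \cite{ih}, and spatially coupled sparse superposition codes with message passing \cite{bdm,lxh}, whose analysis involves an integral akin to (\ref{eqn:integral}) below. The use of rate-distortion theory to design multiple decoding attempts is due to Nguyen, Pfister, and Narayanan \cite{npn}; see also \cite{bdeps}. The direct part of Proposition \ref{prop:single} is a Euclidean form of their idea. Finally, our layer calculus parallels that of diffusion samplers, where optimal step variances \cite{bao}, MMSE based error bounds \cite{rp,w1}, and square-root scheduling rules \cite{w2} are known. Our contribution is the exact limits of nearest neighbor searches in Gaussian codebooks, with converses against all adaptive decoders, and the sharp count of layers.

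\section{Decoding with Known Statistical Model}
\label{sec:known}

The channel is memoryless, with a real input and an output in a standard Borel space. No further regularity is assumed unless stated, and $I$ may be infinite. Underlined letters denote blocks of length $N$, $\KL$ denotes relative entropy, and $\log(P/0)=\infty$.

\subsection{Review of Known Rates and A Search Model}
\label{subsec:model}

The decoder of \cite{zwsl} minimizes $\sum_n[g(y_n)-ax_n(m)]^2$ over the messages $m$. By \cite[Prop.~3]{zwsl}, its largest GMI is (\ref{eqn:I1}). In \cite{wz}, the scaling $a$ may also depend on $y_n$. The GMI of any such metric has the form $\E[\log(q(X|Y)/p(X))]$, where $p$ is the input density and each $q(\cdot|y)$ is a Gaussian density. It is therefore at most
\begin{equation}\label{eqn:Ivar}
I_{\var}=\E\left[\frac12\log\frac{P}{\var(X|Y)}\right].
\end{equation}
This value is attained when $0<\var(X|Y)<P$ almost surely \cite[Thm.~1]{wz}, and \cite[Thm.~1]{llpwz} gives the optimum without the upper restriction. Those papers use complex inputs, and (\ref{eqn:Ivar}) is the real form.

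We keep the unweighted Euclidean distance and work under the following conditions.

(1) There are $K$ layers, with powers $P_k>0$ summing to $P$ and rates $R_k\ge0$ summing to $R$, all independent of $N$. Codebook $k$ has $M_k=\lceil e^{NR_k}\rceil$ codewords with law $\mathcal N(\mathbf 0,P_k\mathbf I_N)$, and all codewords are independent. Independent uniform messages $m_1,\ldots,m_K$ select codewords $\ul X_1,\ldots,\ul X_K$, whose sum is transmitted.

(2) The decoder observes $\ul Y$, and may randomize and compute without limit. Its only access to the codebooks is through at most $Q_N$ adaptively chosen \emph{searches}. A search names a layer and a point $\ul z\in\mathbb R^N$. It returns the index and the coordinates of the codeword of that layer nearest to $\ul z$, with ties going to the smallest index. The decoder must output all $K$ messages.

The error probability is averaged over the messages and the codebook ensemble, as it is for the GMI. A sequence of decoders has \emph{search exponent} $\kappa$ if $\limsup_N N^{-1}\log Q_N\le\kappa$. Let $R_K^*(\kappa)$ be the supremum of the rates $R$ at which some powers, layer rates, and decoders of search exponent $\kappa$ give vanishing error probability.

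\subsection{What Searches Can Find}
\label{subsec:tools}

The first lemma is the direct part of (\ref{eqn:I1}), in a form that needs only an upper bound on the estimation error.

\begin{lem}\label{lem:one}
Let $\ul X$ be the selected word of an i.i.d. Gaussian codebook of power $P$ and rate $R<\frac12\log(P/d)$, where $0<d<P$. Suppose that $(\ul X,\ul U)$ is independent of the other codewords, and that $\Prob[\|\ul X-\ul U\|^2\le N(d+\epsilon)]\to1$ for every $\epsilon>0$. Then a search at $\ul U/a$, with $a=1-d/P$, returns $\ul X$ with probability tending to one.
\end{lem}
{\it Proof:} The log-likelihood ratio of $\mathcal N(\ul U,d\mathbf I_N)$ to $\mathcal N(\mathbf 0,P\mathbf I_N)$ is
\[
\lambda(\ul x)=\frac N2\log\frac Pd-\frac{\|\ul x-\ul U\|^2}{2d}+\frac{\|\ul x\|^2}{2P}.
\]
Up to terms free of $\ul x$, this equals $-\frac{a}{2d}\|\ul x-\ul U/a\|^2$, so the search maximizes $\lambda$. Fix $R'$ with $R<R'<\frac12\log(P/d)$. By assumption, $\Prob[\lambda(\ul X)>NR']\to1$. For any other codeword $e^\lambda$ has mean one, so its $\lambda$ exceeds $NR'$ with probability at most $e^{-NR'}$. A union bound completes the proof. {\bf Q.E.D.}

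In the other direction, a search can find the transmitted word only if the query determines a good estimate of it. We need this for all queries at once, since a query may depend on earlier answers.

\begin{lem}\label{lem:geometry}
Let $Pe^{-2R}<d<P$. There are $\eta>0$ and deterministic measurable maps $\pi_N:\mathbb R^N\to\mathbb R^N$ such that an i.i.d. Gaussian codebook of power $P$ and rate $R$ has the following property with probability tending to one. For all $\ul z$ and all $\ul x$ with $|\|\ul x\|^2/(NP)-1|\le\eta$, if no codeword is strictly closer to $\ul z$ than $\ul x$ is, then $\|\ul x-\pi_N(\ul z)\|^2\le Nd$.
\end{lem}
{\it Proof:} By scaling, take $P=1$. Put $b=\sqrt{1+\eta-d}$ and $w=1-(b+2\eta)^2-2\eta$. Since $w\to d$ as $\eta\to0$, we can fix $\eta\in(0,1)$ with $w>e^{-2R}$. For a unit vector $\ul u$, let
\[
\mathcal A_{\ul u}=\left\{\ul c:\ \|\ul c\|^2<N(1-\eta),\ \langle\ul u,\ul c\rangle\ge(b+\eta)\sqrt N\right\}.
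\]
Under the law $\mathcal N((b+2\eta)\sqrt N\ul u,w\mathbf I_N)$, this set has probability tending to one. Under the same law, the log-likelihood ratio against $\mathcal N(\mathbf 0,\mathbf I_N)$, divided by $N$, tends in probability to $-\frac12\log w-\eta<R-\eta$. Hence, for large $N$, a codeword lies in $\mathcal A_{\ul u}$ with probability at least $\frac12e^{-N(R-\eta)}$. The whole codebook misses $\mathcal A_{\ul u}$ with probability at most $\exp(-e^{N\eta}/2)$.

Take a union bound over an $\eta$-net of the unit sphere with at most $(3/\eta)^N$ points. With probability tending to one, every unit vector $\ul u$ then has a codeword $\ul c$ with $\|\ul c\|^2<N(1-\eta)$ and $\langle\ul u,\ul c\rangle\ge b\sqrt N$.

Write $\ul z=\|\ul z\|\ul u$, with a fixed $\ul u$ if $\ul z=\mathbf 0$, and set $\pi_N(\ul z)=b\sqrt N\ul u$. If $\langle\ul u,\ul x\rangle\le b\sqrt N$, then
\[
\|\ul c-\ul z\|^2-\|\ul x-\ul z\|^2=\|\ul c\|^2-\|\ul x\|^2-2\|\ul z\|\langle\ul u,\ul c-\ul x\rangle<0,
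\]
contrary to the hypothesis. So $\langle\ul u,\ul x\rangle>b\sqrt N$, and $\|\ul x-\pi_N(\ul z)\|^2\le N(1+\eta-b^2)=Nd$. {\bf Q.E.D.}

Many searches thus amount to a list of estimates. For $X\sim\mathcal N(0,P)$ and side information $V$ in a standard Borel space, the conditional distortion-rate function \cite{gray} is
\[
D_{X|V}(\kappa)=\inf\left\{\E[(X-U)^2]:\ I(X;U|V)\le\kappa\right\},
\]
where $U$ ranges over real random variables jointly distributed with $(X,V)$. We need the corresponding strong converse for general alphabets. For completeness we prove it, using the change of measure method of \cite{tw}.

\begin{lem}\label{lem:list}
(a) $D_{X|V}$ is continuous on $[0,\infty)$, $D_{X|V}(0)=\mmse(X|V)$, and $D_{X|V}(\kappa)\le Pe^{-2\kappa}$.

(b) Let $(\ul X,\ul V)$ consist of i.i.d. copies of $(X,V)$. Let $\mathcal L$ be a list of at most $Q_N$ points, determined by $\ul V$ and by randomness independent of $(\ul X,\ul V)$. If $\limsup N^{-1}\log Q_N\le\kappa$ and $d<D_{X|V}(\kappa)$, then
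\[
\Prob\left[\min_{\ul u\in\mathcal L}\|\ul X-\ul u\|^2\le Nd\right]\to0.
\]
\end{lem}
{\it Proof:} (a) The Gaussian test channel that ignores $V$ gives the upper bound, and $U=\E[X|V]$ gives $D_{X|V}(\kappa)\le\mmse(X|V)$. Time sharing shows that $D_{X|V}$ is convex, so it is continuous on $(0,\infty)$.

Now let $I(X;U|V)\le\kappa$. Given $(U,V)$, couple $X$ maximally with a variable $X'$ of conditional law $P_{X|V}$. Then $\E[(X'-U)^2]\ge\mmse(X|V)$, and Pinsker's inequality gives $\Prob[X\ne X']\le\sqrt{\kappa/2}$. Both variables are $\mathcal N(0,P)$, so the Cauchy--Schwarz inequality gives $\E[(X-X')^2]\le\sqrt{48}\,P(\kappa/2)^{1/4}$. The triangle inequality in $L^2$ yields both the value and the continuity at zero.

(b) Suppose that the probability is at least $p>0$ along a subsequence, and fix the independent randomness so that this remains true. Let $\tilde P$ be the law conditioned on the event in question, and let $\ul U$ be the list point nearest to $\ul X$. We have $\KL(\tilde P_{\ul X\ul V}\|P_{XV}^N)\le\log(1/p)$ and $\tilde I(\ul X;\ul U|\ul V)\le\log Q_N$. Let $T$ be an independent uniform index, and let $\mu$ be the law of $(X_T,U_T,V_T)$ under $\tilde P$. The chain rule, superadditivity against a product measure, and convexity give
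\begin{align*}
\log\frac{Q_N}{p}&\ge\tilde\E\,\KL\Big(\tilde P_{\ul X|\ul U\ul V}\Big\|\prod_nP_{X|V=V_n}\Big)
\ge\sum_n\tilde\E\,\KL(\tilde P_{X_n|\ul U\ul V}\|P_{X|V=V_n})\\
&\ge N\,\E_\mu\KL(\mu_{X|UV}\|P_{X|V})\ge N I_\mu(X;U|V).
\end{align*}
Likewise $\KL(\mu_{XV}\|P_{XV})\le N^{-1}\log(1/p)$. Also $\E_\mu[(X-U)^2]\le d$.

It remains to restore the marginal $P_{XV}$. For $\epsilon\in(0,1)$, let $\mathcal G=\{d\mu_{XV}/dP_{XV}\ge1-\epsilon\}$. Pinsker's inequality gives $P_{XV}(\mathcal G^c)\to0$. With $(X,V)\sim P_{XV}$, draw $U'$ from $\mu_{U|XV}$ on $\mathcal G$, and set $U'=0$ elsewhere. Then $\E[(X-U')^2]\le d/(1-\epsilon)+o(1)$, and
\begin{align*}
I(X;U'|V)&\le\E\,\KL\left(P_{U'|XV}\,\|\,(1-\epsilon)\mu_{U|V}+\epsilon\delta_0\right)\\
&\le\frac{\kappa+o(1)}{1-\epsilon}+\log\frac1{1-\epsilon}+P_{XV}(\mathcal G^c)\log\frac1\epsilon.
\end{align*}
Let $N\to\infty$ and then $\epsilon\to0$. Part (a) gives $D_{X|V}(\kappa)\le d$, a contradiction. {\bf Q.E.D.}

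Both of our converses rest on the next lemma.

\begin{lem}\label{lem:stuck}
Under conditions (1) and (2), let $A$ be a proper subset of the layers, possibly empty, and put $V=(Y,(X_j)_{j\in A})$. Suppose that
\[
R_k>\frac12\log\frac{P_k}{D_{X_k|V}(\kappa)}\quad\text{for every }k\notin A.
\]
Then every sequence of decoders of search exponent $\kappa$ has error probability tending to one.
\end{lem}
{\it Proof:} For $k\notin A$, choose $d_k$ with $P_ke^{-2R_k}<d_k<D_{X_k|V}(\kappa)$. By Lemma \ref{lem:list}(a), $d_k<P_k$ and $R_k>\kappa$.

Generate three independent objects: the tuple $(\ul X_1,\ldots,\ul X_K,\ul Y)$, the messages, and auxiliary codebooks $\mathcal C'_1,\ldots,\mathcal C'_K$ distributed as in condition (1). Obtain the true codebook $k$ from $\mathcal C_k'$ by replacing entry $m_k$ with $\ul X_k$. This gives the correct joint law.

Consider an auxiliary run of the decoder, with the same output block and the same internal randomness, in which searches in layers $k\notin A$ are answered from $\mathcal C'_k$. This run is a function of $\ul V$, the auxiliary codebooks, $(m_j)_{j\in A}$, and the internal randomness. In particular, it is independent of $m_k$ for each $k\notin A$. The probability that $m_k$ appears in it as an answer or as the decision for layer $k$ is thus at most $(Q_N+1)/M_k\to0$.

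Apply the map of Lemma \ref{lem:geometry}, with parameters $(P_k,R_k,d_k)$, to the layer-$k$ queries of the auxiliary run. The resulting list satisfies the assumptions of Lemma \ref{lem:list}(b). So, with probability tending to one, none of its points is within squared distance $Nd_k$ of $\ul X_k$. Also $\|\ul X_k\|^2/(NP_k)\to1$ in probability. By Lemma \ref{lem:geometry} applied to $\mathcal C'_k$, with probability tending to one every auxiliary answer in layer $k$ is strictly closer to its query than $\ul X_k$ is.

When these events hold for all $k\notin A$, induction over the searches shows that the true run coincides with the auxiliary run. Its decision is then wrong in every layer outside $A$. {\bf Q.E.D.}

\subsection{A Single Codebook}
\label{subsec:single}

We first keep the codebook of \cite{zwsl} and vary the number of searches.

\begin{prop}\label{prop:single}
For every channel and every $\kappa\ge0$,
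\begin{equation}\label{eqn:single}
R_1^*(\kappa)=\min\left\{I,\ \frac12\log\frac{P}{D_{X|Y}(\kappa)}\right\}.
\end{equation}
At any larger rate, the error probability tends to one.
\end{prop}
{\it Proof:} If $R$ exceeds the second term, apply Lemma \ref{lem:stuck} with $A$ empty. If $R>I$, the usual strong converse applies. With $\imath$ the information density, any decoder is correct with probability at most $\Prob[\imath(\ul X;\ul Y)>N(I+\epsilon)]+e^{N(I+\epsilon-R)}$, which vanishes for small $\epsilon>0$.

Now let $R>0$ be below both terms. For $\kappa=0$, use Lemma \ref{lem:one} with $U_n=\E[X|Y=Y_n]$. For $\kappa>0$, continuity of $D_{X|Y}$ provides $U$, $\kappa'$, and $d$ with
\[
I(X;U|Y)<\kappa'<\kappa,\qquad\E[(X-U)^2]<d<Pe^{-2R}.
\]
The decoder draws $\lceil e^{N\kappa}\rceil$ independent vectors from $\prod_nP_{U|Y=Y_n}$, divides each by $1-d/P$, and searches at each of the resulting points.

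Given $(\ul X,\ul Y)$, consider the set of $\ul u$ with $\|\ul X-\ul u\|^2\le Nd$ at which the likelihood ratio of $P_{U|XY}^N$ to $P_{U|Y}^N$ is at most $e^{N\kappa'}$. By the law of large numbers, with probability tending to one this set has $P_{U|XY}^N$-measure at least $1/2$. Its $P_{U|Y}^N$-measure is then at least $e^{-N\kappa'}/2$, so some drawn vector falls in it with probability tending to one. Lemma \ref{lem:one}, applied to the drawn vector nearest to $\ul X$, shows that $\ul X$ is among the answers with probability tending to one.

Finally, fix a finite quantizer $q$ with $I(X;q(Y))>R$, and output the answer that has the largest information density with the quantized output block. By the Markov and union bound argument of Lemma \ref{lem:one}, with probability tending to one $\ul X$ is the unique maximizer in the entire codebook. {\bf Q.E.D.}

At $\kappa=0$, formula (\ref{eqn:single}) reduces to (\ref{eqn:I1}). So the conditional expectation followed by one search remains optimal against arbitrary block processing and $e^{o(N)}$ adaptive searches. For $I_1<R<I$, the infimum of the sufficient search exponents is positive, and equals the conditional rate-distortion function of $X$ given $Y$ at distortion $Pe^{-2R}$.

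\subsection{Layered Codebooks}
\label{subsec:layered}

For an ordered power allocation, define
\[
\mmse_k=\mmse(X_k|Y,X_1,\ldots,X_{k-1}),\qquad J(P_1,\ldots,P_K)=\sum_{k=1}^K\frac12\log\frac{P_k}{\mmse_k}.
\]
Thus $I_K$ in (\ref{eqn:IK}) is the supremum of $J$.

\begin{prop}\label{prop:layered}
For every channel and every $K$, $R_K^*(0)=I_K$. Every rate below $I_K$ is achieved with at most $K$ searches, the $k$-th at a scalar multiple of the symbol-by-symbol conditional expectation of $X_k$ given the output and the layers already decoded. At any rate above $I_K$, decoders of search exponent zero have error probability tending to one.
\end{prop}
{\it Proof:} Fix the powers. If $\mmse_k=P_k$, take $R_k=0$, so that any search returns the only codeword of that layer. Otherwise take $R_k<\frac12\log(P_k/\mmse_k)$, and choose $d_k>0$ with $\mmse_k\le d_k<P_ke^{-2R_k}$. Let $\ul U_k$ be the block of conditional expectations computed from the \emph{true} earlier layers. The pair $(\ul X_k,\ul U_k)$ is independent of the other codewords of layer $k$. By the law of large numbers and Lemma \ref{lem:one}, a search at $\ul U_k/(1-d_k/P_k)$ succeeds with probability tending to one. The successive decoder makes exactly these searches up to its first error, so a union bound over $k$ proves achievability.

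For the converse, start with $A$ empty. As long as some $k\notin A$ satisfies
\[
R_k\le\frac12\log\frac{P_k}{\mmse(X_k|Y,(X_j)_{j\in A})},
\]
add one such $k$ to $A$. If all layers are added, then $R$ is at most the value of $J$ for the powers in the order of addition, so $R\le I_K$. Hence, when $R>I_K$, the procedure stops at a proper subset, and Lemma \ref{lem:stuck} applies with $\kappa=0$. {\bf Q.E.D.}

To evaluate $J$, we describe all allocations through one function of the power that is still undecoded. For $0<r\le P$, let
\[
S_r=(1-r/P)X+\sqrt{r(1-r/P)}\,G,
\]
where $G\sim\mathcal N(0,1)$ is independent of $(X,Y)$. Then $S_r$ and $X-S_r$ are independent Gaussian variables with variances $P-r$ and $r$, so $S_r$ represents the sum of the decoded layers. Put
\[
v_r=\var(X|Y,S_r),\qquad f(r)=\frac{r-\E[v_r]}{r^2},\qquad\chi(r)=\frac{\var(v_r)}{r^4}.
\]
An allocation is specified by its \emph{breakpoints} $r_k=P-P_1-\cdots-P_k$, with $r_0=P$ and $r_K=0$.

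We use two published identities. Let $H$ be a real random variable of finite variance, independent of $G$, and put $v(s)=\var(H|\sqrt sH+G)$. For $s>0$,
\begin{equation}\label{eqn:immse}
I(H;\sqrt sH+G)=\frac12\int_0^s\E[v(t)]\,dt,\qquad\frac{d}{ds}\E[v(s)]=-\E[v(s)^2],
\end{equation}
by \cite[Thm.~1]{gsv} and \cite[Prop.~9]{gwsv}, respectively. Part (b) of the next lemma is also a form of F\"ollmer's entropy formula; see \cite{lehec}.

\begin{lem}\label{lem:f}
(a) On $(0,P]$, we have $0\le f(r)\le1/r$, the function $\chi$ is continuous, and $f$ is continuously differentiable with $-f'=f^2+\chi$.

(b) The mutual information is
\begin{equation}\label{eqn:integral}
I=\frac12\int_0^Pf(r)\,dr.
\end{equation}

(c) With $S=X_1+\cdots+X_{k-1}$,
\begin{equation}\label{eqn:regression}
\E[X_k|Y,X_1,\ldots,X_{k-1}]=\frac{P_k}{r_{k-1}}\left(\E[X|Y,S]-S\right),\qquad\frac{\mmse_k}{P_k}=1-P_kf(r_{k-1}).
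\end{equation}
\end{lem}
{\it Proof:} (a) Observing $S_r$ is equivalent to observing $\sqrt sX+G$ with $s=1/r-1/P$. Since $v_r\le\E[(X-S_r)^2|Y,S_r]$, we have $\E[v_r]\le r$ and $\E[v_r^4]\le105r^4$. By Bayes' formula and dominated convergence, $v_r$ is almost surely continuous in $r$. The fourth moment bound gives uniform integrability, so $\E[v_r]$ and $\E[v_r^2]$ are continuous.

Apply the second identity of (\ref{eqn:immse}), in integrated form, to the law of $X$ given $Y=y$, and average over $y$. As $ds/dr=-1/r^2$, we obtain $\frac{d}{dr}\E[v_r]=\E[v_r^2]/r^2$. Therefore
\[
-f'(r)=\frac1{r^2}-\frac{2\E[v_r]}{r^3}+\frac{\E[v_r^2]}{r^4}=f(r)^2+\chi(r).
\]

(b) Since $S_r$ and $Y$ are independent given $X$, the first identity of (\ref{eqn:immse}) gives
\[
I(S_r;Y)=I(S_r;X)-I(S_r;X|Y)=\frac12\log\frac Pr-\frac12\int_r^P\frac{\E[v_u]}{u^2}\,du=\frac12\int_r^Pf(u)\,du.
\]
The left side is at most $I$ by data processing. As $r\to0$ we have $S_r\to X$ almost surely, so its lower limit is at least $I$ by lower semicontinuity of relative entropy.

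(c) Write $r=r_{k-1}$ and $W=X-S$. Given $S$, the earlier layers are independent of $(X_k,X,Y)$, so we may condition on $(Y,S)$ alone. The centered Gaussian variable $X_k-(P_k/r)W$ is independent of $(S,W,Y)$, which proves the first formula. The second moment of $\E[W|Y,S]$ is $r-\E[v_r]=r^2f(r)$. So the estimate of $X_k$ has second moment $P_k^2f(r)$, which proves the second. {\bf Q.E.D.}

Define the \emph{equivalent noise level} $\nu(r)=1/f(r)-r\in[0,\infty]$. It is nondecreasing in $r$, because $f$ is nonincreasing and $\nu'=\chi/f^2$ wherever $f>0$. By (\ref{eqn:regression}), layer $k$ carries the rate
\[
\frac12\log\frac{r_{k-1}+\nu(r_{k-1})}{r_k+\nu(r_{k-1})}.
\]
Writing $\bar u$ for the smallest breakpoint not less than $u$, we arrive at
\begin{equation}\label{eqn:compare}
J=\frac12\int_0^P\frac{du}{u+\nu(\bar u)},\qquad I=\frac12\int_0^P\frac{du}{u+\nu(u)}.
\end{equation}
The equivalent noise level falls as the input is decoded, but each layer experiences the level at which its decoding starts. In particular, (\ref{eqn:I1}) uses the worst level $\nu(P)$ for the whole input.

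\begin{prop}\label{prop:limit}
For every channel, $I_1\le I_2\le\cdots\le I$, and
\[
\lim_{K\to\infty}J(P/K,\ldots,P/K)=\lim_{K\to\infty}I_K=I.
\]
If $X$ given $Y$ is almost surely Gaussian with a constant variance, possibly zero, then $I_1=I$. For every other channel, $\chi>0$ on $(0,P)$, and each additional breakpoint strictly increases $J$. In particular, every two-layer allocation then beats (\ref{eqn:I1}).
\end{prop}
{\it Proof:} Adding a breakpoint can only lower $\bar u$, so the inequalities follow from (\ref{eqn:compare}). With equal powers $\bar u\to u$, and $1/(u+\nu(\bar u))\ge f(\bar u)\to f(u)$. Fatou's lemma gives the limit, also when $I=\infty$. For a Gaussian posterior of constant variance, direct evaluation gives $I=\frac12\log(P/\mmse)$.

Suppose that $\chi(r)=0$ for some $r<P$, so that $v_r$ equals a constant $c$ almost surely. With $s=1/r-1/P>0$, let
\[
L_y(t)=\log\int e^{tx-sx^2/2}\,P_{X|Y=y}(dx).
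\]
This function is finite and smooth, and $v_r=L_Y''(sX+\sqrt sG)$. Given $Y$, the argument has a positive density on $\mathbb R$. So $L_y''\equiv c$ for almost every $y$, and $e^{-sx^2/2}P_{X|Y=y}(dx)$ is a multiple of a Gaussian law of variance $c$. Since $P_{X|Y=y}$ has finite mass, we must have $sc<1$, and $P_{X|Y=y}$ is Gaussian with variance $c/(1-sc)$.

For every other channel, therefore, $\chi>0$ on $(0,P)$. Then $f>0$ on $(0,P)$, and $\nu$ is strictly increasing and positive. By (\ref{eqn:compare}), $J$ is finite and strictly increases with each added breakpoint. {\bf Q.E.D.}

\begin{cor}\label{cor:gnnd}
Suppose that $I<\infty$ and that the law of $X$ given $Y$ is non-Gaussian with positive probability. Then $I_K>I_{\var}$ for all sufficiently large $K$. Thus finitely many unweighted searches outperform every generalized nearest neighbor rule for a single i.i.d. Gaussian codebook.
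\end{cor}
{\it Proof:} We have $I-I_{\var}=\E\,\KL\big(P_{X|Y}\|\mathcal N(\E[X|Y],\var(X|Y))\big)>0$. Apply Proposition \ref{prop:limit}. {\bf Q.E.D.}

\subsection{The Number of Layers}
\label{subsec:number}

Call a channel \emph{$\sigma^2$-noisy} if its output is a possibly random function of $X+Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent noise and $\sigma>0$. This class includes the real multi-antenna channels of \cite{zwsl}, with or without quantization and dithering, because their unquantized outputs have a sufficient statistic of this form.

\begin{prop}\label{prop:worst}
Let $C=\frac12\log(1+P/\sigma^2)$.

(a) The breakpoints $r_k=(P+\sigma^2)e^{-2kC/K}-\sigma^2$ give $I-J\le C(C+2)/(2K)$ for all $\sigma^2$-noisy channels simultaneously.

(b) Every $\sigma^2$-noisy channel satisfies $I-I_{K+1}\le C(C+2)/(4K)$.

(c) Some $\sigma^2$-noisy channel satisfies $I-I_K=\frac K2\log\cosh(C/K)$ for all $K$.

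Consequently, for fixed $\epsilon>0$, the least $K$ that ensures $I-I_K\le\epsilon$ throughout the class is $(1+o(1))C^2/(4\epsilon)$ as $C\to\infty$.
\end{prop}
{\it Proof:} Revealing $X+Z$ cannot increase the MMSE. So $\E[v_r]\ge r\sigma^2/(r+\sigma^2)$, that is, $f(r)\le1/(r+\sigma^2)$. Change variables to
\[
\tau=\frac12\log\frac{P+\sigma^2}{r+\sigma^2}\in[0,C),\qquad\theta(\tau)=(r+\sigma^2)f(r)\in[0,1].
\]
Then $I=\int_0^C\theta(\tau)\,d\tau$. By (\ref{eqn:regression}), a layer running from $\tau$ to $\tau+h$ has rate $\psi(\theta(\tau),h)$, where
\[
\psi(\theta,h)=-\frac12\log\left(1-\theta+\theta e^{-2h}\right).
\]
This function is concave in $h$, with $0\le\partial\psi/\partial h\le1$. Hoeffding's lemma states that $\log(1-\theta+\theta e^t)\le\theta t+t^2/8$ for real $t$. It gives
\begin{equation}\label{eqn:hoeffding}
\psi(\theta,h)\ge\theta h-h^2/4.
\end{equation}
From now on, let $h=C/K$.

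(a) The breakpoints are at $\tau=kh$. For $1\le k<K$, monotonicity of $\nu$ bounds the contribution of the $k$-th interval to $I$ by
\[
\frac12\int_{r_k}^{r_{k-1}}\frac{du}{u+\nu(r_k)}=\frac12\log\left(1+\theta(kh)(e^{2h}-1)\right)\le\theta(kh)h+h^2/4.
\]
By (\ref{eqn:hoeffding}), this exceeds the rate of layer $k+1$ by at most $h^2/2$. The last interval contributes at most $h$, and the first layer has nonnegative rate. So $I-J\le Kh^2/2+h$.

(b) For $t\in(0,h)$, use the $K+1$ layers with breakpoints at $\tau=0,t,t+h,\ldots,t+(K-1)h,C$. Discard the rate of the first layer. The last layer has length $h-t$, so
\[
I_{K+1}\ge\sum_{j=0}^{K-1}\psi(\theta(t+jh),h)-t.
\]
Averaging over $t$ and using (\ref{eqn:hoeffding}) gives
\[
I_{K+1}\ge\frac1h\int_0^C\psi(\theta(\tau),h)\,d\tau-\frac h2\ge I-\frac{Ch}4-\frac h2.
\]

(c) Let $Y$ be $X+Z$ or an erasure symbol, according to an independent fair coin. Then $\E[v_r]=\frac12r+\frac12r\sigma^2/(r+\sigma^2)$, so $\theta\equiv1/2$ and $I=C/2$. By concavity, layers of equal length in $\tau$ are optimal. Hence $I_K=K\psi(1/2,C/K)=C/2-\frac K2\log\cosh(C/K)$.

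For the last assertion, (b) gives the upper bound on $K$. In (c), the gap is $(C/2)h^{-1}\log\cosh h$. If it stays at most $\epsilon$ as $C\to\infty$, then $h\to0$, and the gap is $(1+o(1))C^2/(4K)$. This gives the lower bound. {\bf Q.E.D.}

For an individual channel, the leading term of the gap is set by the fluctuation of the posterior variance. Put $\rho_j=2^{-j}P$ and $b_j=\sqrt{\rho_jf(\rho_j)}$. The condition below holds whenever $f(r)=O(r^{-\alpha})$ for some $\alpha<1$, and so for every $\sigma^2$-noisy channel.

\begin{prop}\label{prop:constant}
If $\sum_{j\ge1}b_j<\infty$, then $I$ is finite and
\[
\lim_{K\to\infty}K(I-I_K)=\frac{\Lambda^2}4,\qquad\text{where }\Lambda=\int_0^P\frac{\sqrt{\var(v_r)}}{r^2}\,dr<\infty.
\]
The constant is positive unless the posterior is Gaussian with constant variance.
\end{prop}
{\it Proof:} The interval $[\rho_j,\rho_{j-1}]$ has length $\rho_j$. On it, $\int f\le b_j^2$ by monotonicity, and $\int\sqrt\chi\le b_j$ by $\chi\le-f'$ and the Cauchy--Schwarz inequality. So $I$ and $\Lambda=\int_0^P\sqrt\chi$ are finite. Positivity follows from Proposition \ref{prop:limit}.

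By (\ref{eqn:compare}), a layer occupying $[u,r]$ contributes to $I-J$ the loss
\[
\ell(u,r)=\frac12\int_u^r\left[f(t)-\frac{f(r)}{1-(r-t)f(r)}\right]dt\ge0.
\]
Fix $\rho\in(0,P)$. On $[\rho,P]$, the denominator is at least $\rho/P$, and $f'$ and $\chi$ are uniformly continuous. By Lemma \ref{lem:f}(a), the integrand is $(r-t)(\chi(r)+o(1))$, uniformly as $r-u\to0$. Hence, uniformly on $[\rho,P]$,
\begin{equation}\label{eqn:local}
\sqrt{\ell(u,r)}=\frac12\int_u^r\sqrt{\chi(t)}\,dt+o(r-u).
\end{equation}

For the lower bound, take any $K$-layer allocation and add $\lceil\sqrt K\rceil+1$ equally spaced breakpoints from $\rho$ to $P$. This does not increase the total loss. The interval $[\rho,P]$ now has at most $K+\sqrt K+2$ cells, each of length at most $P/\sqrt K$. By the Cauchy--Schwarz inequality and (\ref{eqn:local}),
\[
I-I_K\ge\frac{\left(\frac12\int_\rho^P\sqrt\chi+o(1)\right)^2}{K+\sqrt K+2}.
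\]
Let $K\to\infty$ and then $\rho\to0$.

For the upper bound, take $\rho=\rho_{j_0}$ with $\beta=\sum_{j>j_0}b_j<1/2$, and make $\rho$ a breakpoint. For $j>j_0$, put $n_j=\lfloor Kb_j\rfloor$. If $n_j\ge1$, cut $[\rho_j,\rho_{j-1}]$ into $n_j$ equal cells, using $n_j+1\le2Kb_j$ breakpoints. Since $1/(u+\nu(\bar u))\ge f(\bar u)$ and $f$ is monotone, a telescoping sum bounds the loss on this interval by $b_j^2/(2n_j)\le b_j/K$. If $n_j=0$, add no breakpoints; the loss on the interval is at most $b_j^2/2\le b_j/K$. So $(0,\rho]$ uses at most $2\beta K+1$ cells and loses at most $\beta/K$.

Fix $\epsilon>0$, and cut $[\rho,P]$ into $n=K-\lfloor2\beta K\rfloor-1$ cells with equal integrals of $\sqrt\chi+\epsilon$. Their lengths are $O(1/n)$. By (\ref{eqn:local}), for large $K$ each loses at most $(\Lambda+\epsilon P)^2/(4n^2)$. We have used at most $K$ layers, so
\[
\limsup_{K\to\infty}K(I-I_K)\le\frac{(\Lambda+\epsilon P)^2}{4(1-2\beta)}+\beta.
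\]
Let $\epsilon\to0$ and $j_0\to\infty$. {\bf Q.E.D.}

\section{Learning Based Layered Transmission}
\label{sec:learning}

\subsection{Problem Formulation}

We follow scenario (A) of \cite{zwsl}. The channel is unknown and has outputs in $\mathbb R^p$. The decoder holds a set $\mathcal T$ of $2n$ i.i.d. input-output pairs with $\mathcal N(0,P)$ inputs. From it, the decoder chooses its processing functions, its scaling parameters, and a rate $R_{\mathcal T}$. \emph{Over-estimation} occurs if some rate below $R_{\mathcal T}$ cannot be achieved with the learnt decoder.

The guarantee in \cite[Prop.~5]{zwsl} is asymptotic in the sample size, and the benchmark rate there is $I_1$. For finite alphabets and general metrics, learnability is studied in \cite{lzp}. The layered scheme allows the benchmark $I$ with ordinary least squares regression and the same training set.

\subsection{Proposed Algorithm}

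The parameters are a confidence level $\delta\in(0,1)$, a largest number of layers $\bar K$, and a clipping level $B\ge1$. Put $t=B^2\bar K\sqrt{32/(n\delta)}$. For each $K\le\bar K$, perform the following steps.

\begin{enumerate}
\item Split each training input $X$ into $X_k=X/K+\sqrt{P/K}\,(G_k-\bar G)$, $k=1,\ldots,K$. Here the $G_k$ are fresh standard Gaussian variables and $\bar G$ is their average.
\item On the first $n$ samples, regress $X_k$ on $(Y,X_1+\cdots+X_{k-1})$. Clip the fitted function to $[-B\sqrt{P/K},B\sqrt{P/K}]$, and call the result $g_{K,k}$.
\item Let $d_{K,k}$ be the empirical mean squared error of $g_{K,k}$ on the other $n$ samples, plus $tP/K$.
\item If $d_{K,k}<P/K$, assign to layer $k$ the rate $\frac12\log\frac{P}{Kd_{K,k}}$ and the scaling $1-Kd_{K,k}/P$. Otherwise assign rate zero.
\end{enumerate}

Output the design with the largest sum rate, and let $R_{\mathcal T}$ be that sum.

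\begin{prop}\label{prop:learning}
For every channel, every regression method, and every $n$, the over-estimation probability is at most $\delta$. Suppose further that the regression method is universally consistent in $L^2$, and that $B,\bar K\to\infty$ and $\delta,t\to0$ as $n\to\infty$. Then $R_{\mathcal T}\to I$ in probability for every channel.
\end{prop}
{\it Proof:} The variables in step 1 are jointly Gaussian and uncorrelated, with variances $P/K$ and sum $X$. Together with $Y$, they thus have the law of the equal-power scheme. Given the first half of the data, the squared error of $g_{K,k}$ on a new sample has variance at most $8(3+B^4)(P/K)^2\le32B^4(P/K)^2$. By Chebyshev's inequality, its mean exceeds $d_{K,k}$ with probability at most $32B^4/(nt^2)=\delta/\bar K^2$.

So, with probability at least $1-\delta$, every $d_{K,k}$ bounds the corresponding true error. On this event, Lemma \ref{lem:one} and the union bound over layers in Proposition \ref{prop:layered} show that all rates below $R_{\mathcal T}$ are achieved. On the same event $d_{K,k}\ge\mmse_k$, so $R_{\mathcal T}\le I$.

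For consistency, fix $K$. By (\ref{eqn:regression}), the true regression function in step 2 has error $\mmse_k$. Clipping is a contraction, and its effect on that function vanishes in $L^2$ as $B\to\infty$. Since $B^4/n\to0$ and $t\to0$, we get $d_{K,k}\to\mmse_k$ in probability. The sum rate for this $K$ therefore tends to $J(P/K,\ldots,P/K)$. Proposition \ref{prop:limit} and $\delta\to0$ complete the proof. {\bf Q.E.D.}

Here universal consistency means that the expected squared $L^2$ distance to the regression function tends to zero whenever the response is square integrable. Such methods exist for covariates in Euclidean space \cite{stone}. The margin $t$ is conservative, and we have not optimized it.

\section{Discussion on Extensions}
\label{sec:extensions}

\subsection{Channels with General Inputs}

Every probability law on a standard Borel input alphabet is the law of $\phi(X)$ for some measurable $\phi$. Let the encoder apply $\phi$ to each symbol of the sum of its codewords. Propositions \ref{prop:layered} and \ref{prop:limit} need no regularity, so they apply to the composite channel, whose mutual information is $I(\phi(X);Y)$. Hence every rate below the Shannon capacity of a memoryless channel is achieved with a scalar input map, finitely many Gaussian codebooks, and one regression and one search per codebook. If $\phi(X)$ satisfies an average cost constraint strictly, the transmitted block satisfies it with probability tending to one.

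\subsection{Other Codebooks and Other Searches}

Our converses concern the ensembles in condition (1) and the access model in condition (2). They do not bound the mismatch capacity over arbitrary codebooks, and they do not cover joint searches in a sum of several layers. We count searches and make no claim about the cost of one search. We have determined $R_K^*(\kappa)$ when $K=1$ or $\kappa=0$; the remaining cases are open.

\section{Conclusion}
\label{sec:conclusion}

The rate $\frac12\log(P/\mmse)$ is the common starting point of two exact tradeoffs. With one Gaussian codebook, exceeding it costs exponentially many nearest neighbor searches, at an exponent given by conditional rate-distortion theory. With $K$ Gaussian layers, $K$ regressions and $K$ searches are optimal among all decoders that make subexponentially many searches. Their rate converges to the mutual information on every memoryless channel, and under a mild condition the remaining gap is $(\Lambda^2/4+o(1))/K$.

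\section*{Appendix: Case Studies}

\subsubsection{Gaussian Channel with Erasures}

Take the channel of Proposition \ref{prop:worst}(c). The posterior is Gaussian, with variance $P$ or $Pe^{-2C}$. Reverse water-filling in (\ref{eqn:single}) gives
\[
R_1^*(\kappa)=\min\left\{\frac C2,\ \frac12\log\frac{2}{e^{-2C}+e^{-4\kappa}}\right\},\qquad0\le\kappa\le\frac C2.
\]
A single codebook thus needs a search exponent of at least $(C-\log2)/4$ to approach $I$. At $P/\sigma^2=100$, we have $I\approx1.66$ bits, while $I_1$, $I_2$, $I_4$, and $I_{16}$ are about $0.49$, $0.86$, $1.21$, and $1.54$ bits. On this channel $I_{\var}=I$, so output dependent scaling is the better tool. The next two channels have non-Gaussian posteriors.

\subsubsection{One-bit Quantization}

Let $Y=\mathrm{sgn}(X)$, so that $I$ is one bit. The posterior variance is the constant $P(1-2/\pi)$. Hence $I_1=I_{\var}=\frac12\log\frac{\pi}{\pi-2}$, about $0.73$ bits, and output dependent scaling gains nothing. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The formula for the mean of a truncated Gaussian variable gives
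\[
f(r)=\frac1r\,\E\left[\frac{\varphi(T)^2}{\Phi(T)\Phi(-T)}\right],\qquad T\sim\mathcal N\left(0,\frac{P-r}{r}\right).
\]
The function inside the expectation is integrable over $\mathbb R$, and the density of $T$ is $O(\sqrt r)$ as $r\to0$. So $f(r)=O(r^{-1/2})$. By Proposition \ref{prop:constant}, $I_K$ approaches one bit with a gap of exact order $1/K$.

\subsubsection{Magnitude Detection}

Let $P=1$ and $Y=|X+Z|$, with $Z\sim\mathcal N(0,\sigma^2)$. By symmetry $\E[X|Y]=0$, so $I_1=0$. Jensen's inequality gives $I_{\var}\le-\frac12\E[\log X^2]<0.64$ nats at every noise level. In contrast, for each fixed $K\ge2$,
\begin{equation}\label{eqn:magnitude}
I_K\ge\left(1-(2/3)^{K-1}\right)\frac12\log\frac1{\sigma^2}-O(1)\qquad\text{as }\sigma\to0.
\end{equation}

To prove this, put $W=X-S_r$ and estimate $X$ by $\mathrm{sgn}(S_r)Y$. Almost surely, the estimate equals $X+Z$ unless $S_r$ and $X+Z$ have opposite signs. In that case both $|S_r|$ and $|X+Z|$ are at most $|W+Z|$. For $r\le1/2$, the density of $S_r$ is uniformly bounded. If also $\sigma^2\le r^{3/2}$, then
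\[
\E[v_r]\le2\sigma^2+8\,\E\left[(W+Z)^2\mathbf 1\{|S_r|\le|W+Z|\}\right]\le c\,r^{3/2}
\]
for an absolute constant $c$. Choose $r_k=(\sigma^2)^{(2/3)^{K-k}}$ for $1\le k<K$. For small $\sigma$ and $2\le k\le K$, formula (\ref{eqn:regression}) gives
\[
\frac{\mmse_k}{P_k}\le\frac{r_k+\E[v_{r_{k-1}}]}{r_{k-1}}\le(1+c)\sqrt{r_{k-1}}.
\]
Summing the rates of these layers yields (\ref{eqn:magnitude}). Since $I\le\frac12\log(1+1/\sigma^2)$, two searches recover at least a third of the mutual information in the low noise limit, while the rates of \cite{zwsl} and \cite{wz} stay bounded.

\begin{thebibliography}{99}

\bibitem{zwsl} W.~Zhang, Y.~Wang, C.~Shen, and N.~Liang, ``A regression approach to certain information transmission problems,'' arXiv:1906.03777, 2019.

\bibitem{wz} Y.~Wang and W.~Zhang, ``Generalized nearest neighbor decoding,'' \textit{IEEE Trans. Inform. Theory}, 68(9), 2022; arXiv:2010.06791.

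\bibitem{pz} S.~Pang and W.~Zhang, ``Generalized nearest neighbor decoding: general input constellation and a case study of interference suppression,'' arXiv:2409.08826, 2024.

\bibitem{llpwz} Y.~Liu, X.~Li, S.~Pang, H.~Wu, and W.~Zhang, ``Vectorized generalized nearest neighbor decoding for in-block memory channel,'' arXiv:2605.15950, 2026.

\bibitem{pkf} A.~Pastore, T.~Koch, and J.~R.~Fonollosa, ``A rate-splitting approach to fading channels with imperfect channel-state information,'' \textit{IEEE Trans. Inform. Theory}, 60(7), 2014; arXiv:1301.6120.

\bibitem{ru} B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \textit{IEEE Trans. Inform. Theory}, 42(2), 1996.

\bibitem{ih} H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \textit{IEEE Trans. Inform. Theory}, 23(3), 1977.

\bibitem{bdm} J.~Barbier, M.~Dia, and N.~Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' arXiv:1707.04203, 2017.

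\bibitem{lxh} Y.~Liu, Y.~Xu, and T.~Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745, 2024.

\bibitem{npn} P.~S.~Nguyen, H.~D.~Pfister, and K.~R.~Narayanan, ``On multiple decoding attempts for Reed--Solomon codes: a rate-distortion approach,'' \textit{IEEE Trans. Inform. Theory}, 57(2), 2011.

\bibitem{bdeps} A.~Berman, A.~Doubchak, U.~Erez, T.~Philosof, and I.~Shapir, ``Stochastic Chase decoding for BMS channels via rate distortion theory,'' arXiv:2605.20129, 2026.

\bibitem{bao} F.~Bao, C.~Li, J.~Zhu, and B.~Zhang, ``Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models,'' in \textit{Proc. ICLR}, 2022.

\bibitem{rp} G.~Reeves and H.~D.~Pfister, ``Information-theoretic proofs for diffusion sampling,'' arXiv preprint, 2025.

\bibitem{w1} M.~J.~Wainwright, ``Denoising growth complexity: data geometry and certified schedules for diffusion sampling,'' arXiv:2607.26285, 2026.

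\bibitem{w2} M.~J.~Wainwright, ``The data geometry of masking diffusion: certified-optimal schedules via unmasking growth complexity,'' arXiv:2608.13520, 2026.

\bibitem{gray} R.~M.~Gray, ``A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions,'' \textit{IEEE Trans. Inform. Theory}, 19(4), 1973.

\bibitem{tw} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \textit{IEEE Trans. Inform. Theory}, 66(2), 2020.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \textit{IEEE Trans. Inform. Theory}, 51(4), 2005.

\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: properties of the minimum mean-square error,'' \textit{IEEE Trans. Inform. Theory}, 57(4), 2011.

\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(3), 2013.

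\bibitem{lzp} J.~Liu, W.~Zhang, and H.~V.~Poor, ``PAC learnability for reliable communication over discrete memoryless channels,'' arXiv:2401.13202, 2024.

\bibitem{stone} C.~J.~Stone, ``Consistent nonparametric regression,'' \textit{Ann. Statist.}, 5(4), 1977.

\end{thebibliography}
\end{document}
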